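# Tight Resilience of Full-Information Coin Flipping against Ordered Adversaries Delayed by Two or More Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive adversary is weakened if its decisions need time to take effect, or if it must respect a partial order on the stations. We determine what these two restrictions are worth for collective coin flipping. Here $p$ synchronous stations use a collision-free broadcast channel to produce a random bit against a computationally unbounded Byzantine adversary. Algorithms may use any finite number of rounds and messages of any finite length.

Suppose that corruptions take effect after $c\ge2$ rounds and respect an unknown partial order on all stations with no anti-chain larger than $k$, where $2\le k\le p$. For fixed $0<\eta<1/2$, the largest number of corruptions under which both outcomes can keep probability $\eta$ is, up to rounding,
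$$\Theta\big(p\cdot\min\{1,\;c/\log^*k\}\big).$$
In particular, without order constraints, a delay of two rounds gives resilience $\Theta(p/\log^*p)$. Linear resilience is possible exactly when the delay is $\Omega(\log^*p)$. A delay of one round gives resilience at most $p/(\log\log p)^{\Omega(1)}$.

**Keywords:** Collective coin flipping, Delayed adversaries, Ordered adversaries, Full-information model, Lower bounds.

## 1 Introduction

We study the generation of a common random bit by stations some of which are corrupted. Ben-Or and Linial [2] posed this problem in the full-information model, where all communication is public and the adversary is computationally unbounded.

The answer depends sharply on adaptivity. Against an adversary that selects its stations in advance, a linear number of corruptions can be tolerated. Against one that corrupts instantly, only about $\sqrt p$ can.

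Klonowski, Kowalski and Mirek [12] arranged the adversaries between these extremes along two axes. A *$c$-Round-Delayed* ($c$-RD) adversary waits $c$ rounds for each decision to take effect. A *$k$-Thick-Ordered* adversary follows a partial order with no anti-chain larger than $k$. They raised the question of how delay affects the difficulty of a problem, and proposed studying further problems against ordered adversaries. We answer both questions for coin flipping, for all $c\ge2$, with a single formula.

### 1.1 Previous work

The paper [12] concerns the Do-All problem with crashes on a multiple-access channel. There, one round of delay already brings the work within polylogarithmic factors of the failure-free optimum, so longer delays add little. Kowalski and Mirek [13] studied crash-tolerant consensus against adversaries that order all the processes. We use this form of the order restriction.

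For coin flipping against a static adversary, some constant fairness is achievable for every corrupted fraction below $1/2$ [3], and not at $1/2$ [18]. Russell and Zuckerman [17] and Feige [8] achieve this in $\log^*p+O(1)$ rounds. With instant corruptions, majority tolerates $\Omega(\sqrt p)$ faults [2]. Haitner and Karidi-Heller [10] proved this optimal up to polylogarithmic factors.

An algorithm that ends within $c$ rounds sees a $c$-RD adversary as static. This gives resilience $\Omega(p/\log^2p)$ for $c=1$ [1]. For constant $c$ it gives $p$ divided by a power of a constant-times iterated logarithm [17]. We know of no earlier sublinear limit on the resilience of unrestricted algorithms against a delayed adversary.

### 1.2 Related work

**Static attacks.** Russell, Saks and Zuckerman [16] and Chattopadhyay et al. [5] attack algorithms with few rounds and short messages. They combine a random coalition with a few influential stations, and we use the same division. Filmus et al. [9] handle arbitrarily biased bits. Chattopadhyay and Gurumukhani [4] show that $O(p/\sqrt{\log p})$ stations control any one-round algorithm, whatever its message length.

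**Delays and replaceable players.** Delayed adversaries also appear in work on consensus [14, 15]. Moving a role to a fresh player is the *player replaceability* of Algorand [6], which relies on cryptography.

### 1.3 Our results

Let $\rho_\eta(p,k,c)$ be the largest number of corruptions under which some algorithm gives each outcome probability at least $\eta$ against every $k$-Thick-Ordered $c$-RD adversary. Section 2 gives the precise model.

**Theorem 1.** *For every $0<\eta<1/2$ there are $a,a'>0$ such that, for all $2\le k\le p$ and $c\ge2$,*
$$\Big\lfloor a\,p\min\Big\{1,\frac c{\log^*k}\Big\}\Big\rfloor\;\le\;\rho_\eta(p,k,c)\;\le\;a'p\min\Big\{1,\frac c{\log^*k}\Big\}.$$

The case $k=p$ imposes no order.

| adversary | resilience for fixed $\eta$ | ref. |
|---|---|---|
| instant corruptions | $\tilde\Theta(\sqrt p)$ | [2, 10] |
| 1-RD | between $\Omega(p/\log^2p)$ and $p/(\log\log p)^{\Omega(1)}$ | [1], Sec. 7 |
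| $c$-RD, $c\ge2$ | $\Theta(p\min\{1,c/\log^*p\})$ | Secs. 4, 5 |
| $k$-Thick-Ordered $c$-RD, $c\ge2$ | $\Theta(p\min\{1,c/\log^*k\})$ | Sec. 6 |

Our algorithm is Feige's lightest-bin method [8] with committee seats that are repeatedly handed to random stations. It needs about $(\log^*p)/c$ hand-overs, and each loses some seats to the adversary.

The main contribution is the matching attack, which shows that no algorithm avoids this loss, however long it runs. From [10] we borrow two ideas: neutralising rare jumps before the main attack, and gently tilting the messages of a hidden random set. The attack is not computationally efficient, and the outcome it forces depends on the algorithm.

### 1.4 Document structure

Section 2 defines the model and Section 3 collects tools. Section 4 presents the algorithm and Section 5 the attack. Section 6 adds partial orders and proves Theorem 1. Section 7 treats one-round delay, and Section 8 concludes.

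## 2 Broadcast model and the coin-flipping problem

### 2.1 Stations and communication

There are $p$ stations, numbered by $[p]$. In each round every station broadcasts a message, and all messages are received with their senders' names. A *history* lists all messages sent so far.

For each non-terminal history, an *algorithm* gives every station a finitely supported distribution. Honest stations draw their next messages from these distributions independently. Each terminal history has an *outcome* in $\{0,1\}$. The number of rounds has an arbitrary finite bound.

Our attacks also cover stations with private memory. Given the history, the next messages of such stations are independent, so one may pass to their conditional distributions.

### 2.2 Adversaries

The adversary knows the algorithm. In each round it sees the honest messages, and then chooses the messages of corrupted stations from their supports. Corruption is permanent.

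- An **$f$-Bounded** adversary corrupts at most $f$ stations in every execution.
- A **$c$-RD** adversary may corrupt stations before the execution. At the end of round $r$ it may order further corruptions, which take effect at the start of round $r+c$.
- A **$k$-Thick-Ordered** adversary fixes in advance a partial order on $[p]$ with no anti-chain larger than $k$. The corrupted set must always be downward closed.

The algorithm knows $p,k,c$ but not the order. As in [13], the order covers all stations. In [12] it covers only $f$ preselected ones, which for Byzantine faults would be no stronger than a static adversary.

### 2.3 Resilience

An algorithm is *$\eta$-fair* against a class of adversaries if each outcome has probability at least $\eta$ against every member of the class. The *resilience* $\rho_\eta(p,k,c)$ is the largest $f$ for which some algorithm is $\eta$-fair against all $k$-Thick-Ordered $c$-RD $f$-Bounded adversaries.

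## 3 Useful tools

Let $z=(z_1,\dots,z_p)$ have independent coordinates with finite supports. Write $z_{-H}$ for the coordinates outside $H$. The *influence* of $i$ on a function $W(z)$ is the probability that $z_{-\{i\}}$ does not determine $W$. The *total influence* is the sum over $i$.

**Fact 1** (Hatami [11, Theorem 3.3]). *A Boolean function of total influence at most $I$ agrees, except with probability $\delta$, with a decision tree of depth $\exp(O(I/\delta^2))$. A query reads a whole coordinate.*

The theorem is stated on $[0,1]^p$. It transfers to finite spaces by writing each real coordinate as a function of $z_i$ and auxiliary randomness, and then fixing the latter.

**Lemma 1.** *Let $W(z)$ have at most $M\ge2$ values and total influence at most $I$, where $I\ge1$. For $0<\delta<1$ there is a set $H$ of size $\exp((MI/\delta)^{O(1)})$ such that $(W,z_{-H})$ is within total variation distance $\delta$ of the product of its marginals. The same holds for every superset of $H$.*

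*Proof.* Apply Fact 1 to the $M$ indicators of $W$. This gives a tree of depth $d=\exp((MI/\delta)^{O(1)})$ whose output $\tilde W$ differs from $W$ with probability at most $\delta/4$. Put $\tau=\delta^2/(M^2d)$. Let $H$ contain the coordinates queried with probability at least $\tau$, so $|H|\le d/\tau$.

Run the tree on two inputs that agree outside $H$ and are independent on $H$. These runs can be coupled with two fully independent runs so that they coincide unless the latter query a common coordinate outside $H$. That has probability at most $\tau d$.

Hence $\operatorname{Var}\Pr[\tilde W=w\mid z_{-H}]\le\tau d$ for every $w$, and the distance for $\tilde W$ is at most $M\sqrt{\tau d}/2=\delta/2$. Replacing $\tilde W$ by $W$ adds at most $\delta/2$. Enlarging $H$ only discards coordinates. ∎

For a random set $F\subseteq[p]$ and a random variable $V$, define
$$\operatorname{guess}(F\mid V)=\sum_v\max_i\Pr[i\in F,\ V=v].$$
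This is the best chance of naming a member of $F$ after seeing $V$. It is monotone and subadditive in $F$. It does not grow when $V$ is replaced by a function of $V$, and it at most doubles when a bit is appended to $V$. Multiplying all probabilities by at most $\Delta$ multiplies it by at most $\Delta$.

The next lemma is a form of min-entropy splitting, cf. [7].

**Lemma 2.** *Let $V,\xi_1,\dots,\xi_m$ be independent with finite supports.*

*(a) An event $E$ determined by $\xi$ has a partition $E_1,\dots,E_m$ with $\Pr[E_j\mid\xi_{-j}]\le\Pr[E]^{1/m}$ everywhere.*

*(b) A set $F=F(V,\xi)$ has a partition $F^1,\dots,F^m$ with $\operatorname{guess}(F^j\mid V,\xi_{-j})\le\operatorname{guess}(F\mid V)^{1/m}$.*

*Proof.* Put $x=\Pr[E]^{1/m}$. A $j$-fibre consists of the remaining points of $E$ with a given $\xi_{-j}$. While some nonempty $j$-fibre has conditional probability at most $x$, move it to $E_j$.

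By induction on $m$, a nonempty set whose nonempty fibres all have conditional probability above $x$ has probability above $x^m$. So nothing remains, which proves (a).

For (b), apply (a) to each event $\{i\in F\}$ given each value of $V$, and use Jensen's inequality. ∎

The last tool places a random set inside a given coalition while almost preserving its distribution.

**Lemma 3.** *Let $Q$ be a distribution on objects $\zeta$ with sets $F(\zeta)\subseteq[p]$ of size at most $h$. For independent $\zeta,\zeta'\sim Q$, put*
$$\Xi=\mathbb E\,\beta^{-|F(\zeta)\cap F(\zeta')|}-1.$$
*Let $S$ contain each station independently with probability $\beta$. For every integer $Z\ge1$, some procedure makes at most $Zh$ membership queries and either fails or outputs $\zeta$ with $F(\zeta)\subseteq S$. Over the choice of $S$ and its own coins, it outputs each $\zeta$ with probability at most $Q(\zeta)$ and fails with probability at most $\Xi+\beta^{-h}/Z$.*

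*Proof.* Sample $\zeta_1,\dots,\zeta_Z$. Choose one with probability proportional to $w_j=\beta^{-|F(\zeta_j)|}\mathbf 1[F(\zeta_j)\subseteq S]$, failing if all weights vanish. The output is $\zeta$ with probability
$$Z\,Q(\zeta)\,\mathbb E\Big[\frac1{\sum_jw_j}\;\Big|\;\zeta_1=\zeta,\ F(\zeta)\subseteq S\Big].$$
By Jensen's inequality this is at least $Q(\zeta)/(1+e(\zeta))$, where
$$e(\zeta)=\mathbb E_{\zeta'}\beta^{-|F(\zeta)\cap F(\zeta')|}-1+\beta^{-h}/Z.$$
Discard outputs at random so that equality holds. The failure probability is then at most $\mathbb E\,e(\zeta)$. ∎

## 4 ROLIB — Rotating Lightest Bin

The algorithm maintains a list of *seats*, each held by a station. A station may hold several seats and acts independently for each.

Let $m_*$ be a large power of 3, depending on $\eta$. Let $m_0$ be the least power of 3 that is at least $\max\{p,m_*\}$. Let $m_j$ be the least power of 3 that is at least $\max\{m_*,(\ln m_{j-1})^{10}\}$. The sequence decreases until it reaches $m_\ell=m_*$, where $\ell=O(\log^*p)$.

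> **Algorithm ROLIB**
> 1. Assign $m_0$ seats to the stations cyclically.
> 2. In round $j=1,\dots,\ell$, the holder of each seat announces a uniformly random one of $m_{j-1}/m_j$ bins. If $c-1$ divides $j$, it also names a uniformly random station as the seat's next holder. The seats in a least occupied bin survive, padded with other seats to exactly $m_j$.
> 3. In round $\ell+1$, each seat's holder announces a random bit. The outcome is the iterated majority-of-three of these $m_*$ bits.

Ties and padding follow any fixed rule.

### 4.1 Analysis of ROLIB

**Theorem 2.** *For $0<\eta<1/2$ there is $a_1>0$ such that, for $p,c\ge2$ and $\varepsilon\le a_1\min\{1,c/\log^*p\}$, ROLIB is $\eta$-fair against $c$-RD $\varepsilon p$-Bounded adversaries.*

*Proof.* Fix the adversary's coins. Divide the rounds into consecutive *terms* of length $c-1$. Call a seat *good* in a term if its holder is honest throughout that term. At most a $2\varepsilon$ fraction of the seats are initially bad.

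Suppose a term ends in round $j$. The stations corrupted by round $j+c-1$ are determined before round $j$. Hence each good seat stays good independently with probability at least $1-\varepsilon$.

Let $g$ be the fraction of good seats in round $j$. Put $\varepsilon_j=\varepsilon$ if a term ends in that round, and $\varepsilon_j=0$ otherwise. By Chernoff's bound, every bin receives at least $(g-\varepsilon_j)m_j-m_j^{0.6}$ seats that are good in round $j+1$, except with probability
$$m_{j-1}e^{-m_j^{0.2}/2}\le\exp(m_j^{0.1}-m_j^{0.2}/2).$$
The sum of these probabilities tends to zero as $m_*$ grows. Outside these events, the final bad fraction is at most $\varepsilon(2+\ell/(c-1))+3m_*^{-0.4}$.

The last round is analysed as in [2]. Fix the good bits. A gate with exactly one undetermined input is undetermined with probability $1/2$. So each gate is undetermined with probability at most half the expected number of its undetermined inputs. As $\log_32>0.63$, the outcome is undetermined with probability at most
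$$\varepsilon\Big(2+\frac\ell{c-1}\Big)m_*^{0.37}+3m_*^{-0.03}.$$
When it is determined, it is uniform by symmetry. Choose $m_*$ large and then $a_1$ small. ∎

## 5 The lower bound

**Theorem 3.** *There is an absolute constant $a_2$ with the following property. Let $0<\varepsilon\le1$, $0<\eta<1/2$, $c\ge1$ and $\log^*p\ge a_2c/(\varepsilon\eta^5)$. For every algorithm, some $c$-RD $\varepsilon p$-Bounded adversary makes one of the outcomes occur with probability greater than $1-\eta$.*

The idea is to trace lines of succession. A station that matters in a round was either predictable a round earlier or was appointed by other stations. In each round the adversary captures such a line with probability of order $\varepsilon/c$. It then keeps the line by appointing corrupted successors. Tracing lines back through $T$ rounds involves sets whose sizes form a tower of height $O(T)$.

An arbitrary algorithm need not have this structure. Stations may appoint themselves by sending rare messages, and the decisive round may come at an unpredictable time. Sections 5.1–5.3 impose the structure at negligible cost. Sections 5.4–5.6 exploit it.

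### 5.1 Floods

Consider one round. In a *$\gamma$-flood*, each station is independently *marked* with probability $\gamma$, and each mark carries an independent, possibly biased sign. The *tape* $z_i$ of a station consists of its honest message and its mark, if any. Given the tapes and an independent *seed* $\omega$, the flood produces a message vector $y=y(z,\omega)$. It changes only the messages of marked stations.

**Lemma 4.** *Let $0<\gamma<1$, $0=h_0<h_1\le\dots\le h_T$ and $1>\alpha_0\ge\dots\ge\alpha_T>0$, with integer $h_t$. Let $X(y)\in[0,1]$ and $C_1(y),\dots,C_T(y)\subseteq[p]$ be functions of the message vector, with $|C_t(y)|\le h_t$. There are a $\gamma$-flood and sets $H_0,\dots,H_T$ such that*
$$\operatorname{Var}\mathbb E[X(y)\mid z_{-H_0}]\le\alpha_0,\qquad \operatorname{guess}(C_t(y)\setminus H_t\mid z_{-H_t})\le\alpha_t\quad(1\le t\le T).$$
*With $x_t=(T+2)(h_t+1)/(\gamma\alpha_t)$, we have $|H_t|\le\exp\exp(x_t^{O(1)})$ and $|H_0|\le\exp(x_0^{O(1)})$.*

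*Proof.* **The flood.** Put $M_t=\lceil(10(T+1)(h_t+1)^2/\alpha_t^2)^2\rceil$. For $t\ge1$ and $j\in[M_t]$, choose independent uniform maps $U_t^j:[p]\to[M_t]$. Choose $\theta$ uniformly in $(0,\gamma)$. These choices will be fixed below.

The seed is a uniform $\omega=(j_1,\dots,j_T)\in\prod_t[M_t]$. Order the scores
$$\big(\lfloor M_0X(y)\rfloor,\ U_1^{j_1}(C_1(y)),\dots,U_T^{j_T}(C_T(y))\big)$$
lexicographically, using any fixed order on the subsets of each $[M_t]$.

Mark a station $+$ with probability $\theta$ and $-$ with probability $\gamma-\theta$. The $+$ stations choose messages to maximise the score, and then the $-$ stations choose messages to minimise it. Let $y$ result from optimal play, with fixed tie-breaking.

**Influences.** Let $W_t^\omega(z)$ consist of entries $0,\dots,t$ of the resulting score. It equals the max–min value of that prefix, so it depends on $\omega$ only through $j_1,\dots,j_t$. Identify its $M'$ possible values with consecutive integers.

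Let $W^{i,+}$ and $W^{i,-}$ be its values when station $i$ is given the indicated mark. For every $z_i$, the value lies between these two. Therefore
$$\frac d{d\theta}\mathbb E\,W_t^\omega=\sum_i\mathbb E[W^{i,+}-W^{i,-}]$$
is at least the total influence of $W_t^\omega$. Averaged over $\theta$, the total influence is at most $M'/\gamma$.

**Hash loads.** Fix $t\ge1$ and write $M=M_t$, $h=h_t$. Put
$$v_i^j=\Pr[i\in C_t(y)\mid j_t=j],\qquad G^j=\{i:v_i^j\ge1/M\},$$
so that $|G^j|\le hM$. For $j\ne j'$, let
$$\Delta(j,j')=\max_{w\in[M]}\ \sum_{i\notin G^{j'},\ U_t^j(i)=w}v_i^{j'}.$$
The map $U_t^j$ is independent of $v^{j'}$. Summing second moments over $w$ gives $\mathbb E\Delta^2\le(h^2+h)/M$. Hence $\mathbb E\Delta\le2h/\sqrt M$.

**Fixing the choices.** For each $t\ge0$, consider the sum over $j_1,\dots,j_t$ of the total influences of $W_t^\omega$. For each $t\ge1$, consider also the average of $\Delta(j,j')$. By Markov's inequality, we can fix $\theta$ and the maps so that each of these $2T+1$ quantities is at most $2T+2$ times its expectation.

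Let $H_t$ be the union of the sets that Lemma 1 gives for the functions $W_t^\omega$ with accuracy $1/M_t$. If $t\ge1$, add all the sets $G^j$. The number of functions, their numbers of values and their influences are at most $\exp(x_t^{O(1)})$. For $t=0$ they are at most $x_0^{O(1)}$. This gives the size bounds.

**The estimates.** The value $X(y)$ exceeds $W_0^\omega/M_0$ by an amount in $[0,1/M_0]$. By Lemma 1, $\mathbb E[X\mid z_{-H_0}]$ is within $2/M_0$ of its mean in $L^1$. Its variance is therefore at most $\alpha_0$.

For $t\ge1$, take copies $(z,\omega)$ and $(z',\omega')$ that are independent given $z_{-H_t}$. Suppose that $C_t(y)\cap C_t(y')$ has an element outside $H_t$. Then the last entry of $W_t^\omega(z)$, a set of size at most $h$, meets $U_t^{j_t}(C_t(y')\setminus G^{j'_t})$.

We have $j_t=j'_t$ with probability $1/M$. Given $\omega$, Lemma 1 makes $W_t^\omega(z)$ independent of $(z',\omega')$ up to error $1/M$. So a common element outside $H_t$ exists with probability at most
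$$\frac2M+h\,(2T+2)\frac{2h}{\sqrt M}\le\alpha_t^2.$$
By Jensen's inequality, this probability is at least $\operatorname{guess}(C_t(y)\setminus H_t\mid z_{-H_t})^2$. ∎

Both estimates remain true if the sets $H_t$ are enlarged.

### 5.2 Parameters

Put
$$\kappa=\frac1{\lceil12/\eta\rceil},\quad K=\frac2\kappa,\quad B=\kappa^{-4}\Big\lceil\frac c{\kappa\varepsilon}\Big\rceil,\quad T=(1-\kappa^4)B,\quad\beta=2^{-B}.$$
Then $B\ge24^5$ and $c,1/\varepsilon,K\le B$. Call a quantity *negligible* if it is at most $B^{10}\beta$, which is far below $\kappa^2\varepsilon$.

Start with $h_0=0$ and $N_{-1}=4\beta^{-2}$. For $s=0,\dots,T$, define in turn
$$n_{s+1}=N_{s-1}\beta^{-h_s-2},\qquad\delta_{s+1}=n_{s+1}^{-5n_{s+1}^2},\qquad\lambda_s=\delta_{s+1}^2,$$
$$N_s=4N_{s-1}\delta_{s+1}^{-3},\qquad\gamma_s=\beta^2/N_s,\qquad\alpha_s=N_s^{-2^{B+1}}.$$
Let $h_{s+1}$ be $h_s$ plus twice the bound of Lemma 4 on $|H_s|$ for $\gamma=\gamma_s$, rounded up. Finally, put $\lambda_{T+1}=0$ and $Z=N_T\beta^{-h_T-1}$.

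Each step uses a bounded number of exponentiations. All parameters and their reciprocals, where defined, are thus below a tower of height $O(B)$. Since $B=O(c/(\varepsilon\eta^5))$, a suitable $a_2$ makes $p$ larger than every fixed polynomial in them that occurs below.

### 5.3 The reference execution

By backward induction, we give each history $u$:

- a *value* $X(u)\in[0,1]$;
- a *rank* in $\{0,\dots,T+1\}$;
- *committees* $C_1(u),\dots,C_{T+1}(u)$, with $|C_1(u)|+\dots+|C_t(u)|\le h_t$.

We call $t$ the *level* of $C_t$. Informally, $C_1$ decides how the value moves in the coming round, and $C_{t+1}$ appoints the next $C_t$. A low rank means that a large move may be near.

A terminal history has its outcome as its value, rank $T+1$ and empty committees.

Let $u$ be non-terminal, and write $uy$ for its extension by $y$. For $0\le s\le T$, *flood $s$* is the $\gamma_s$-flood that Lemma 4 gives for $X(uy)$ and the sets $C_t(uy)$. Flood $T+1$ changes nothing.

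For $s\ge1$, let $\mu_s$ be a median of $X(uy)$ under flood $s$. Under that flood, define the event
$$E_s=\{\operatorname{rank}(uy)\le s-2\ \text{ or }\ |X(uy)-\mu_s|>\beta\}.$$
The rank of $u$ is the largest $s\in\{1,\dots,T+1\}$ with $\Pr[E_s]\le\delta_s$, or $0$ if there is none.

Let $s$ be this rank. For $t\le s$, put $C_t(u)=\emptyset$. For $s\le t\le T$, let $C_{t+1}(u)$ be the set $H_t$ of flood $s$, together with the set $H_t$ of flood $s+1$ if $t>s$.

For $s\ge1$, fix once and for all a partition of $[p]$ into $n_s^2$ nearly equal *blocks*. Apply Lemma 2(a) to the tapes grouped by blocks, adding the seed to one group. This gives a block $J$ and an event $E'\subseteq E_s$ with
$$\Pr[E']\ge\Pr[E_s]/n_s^2,\qquad\Pr[E'\mid z_{-J}]\le n_s^{-5}.$$

> **Reference round at a history of rank $s$**
> 1. *First draw.* Draw tapes $z$, with independent marks for floods $s$ and $s+1$ where these use marks.
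> 2. If $s\ge1$, raise a *flag* with probability $n_s^4\Pr[E'\mid z_{-J}]\le1/n_s$. If it is raised, make an *injection* with probability $1/n_s$: redraw $z_J$ and the seed conditionally on $E'$ and $z_{-J}$, and apply flood $s$.
> 3. If there was no injection, use a fresh seed. With probability $\lambda_s$, take the *weak branch* and apply flood $s+1$. Otherwise take the *regular branch* and apply flood $s$.
> 4. In the regular branch, if $s\ge1$ and $E_s$ occurs, *stop* the execution with final value $\mu_s$. In all other cases, continue from $uy$.

Define $X(u)$ as the expected next value, and let $v(u)$ be its variance. This completes the induction.

The *record* of a round lists all its random choices. Write $R_u$ for its law and $R$ for the law of the whole execution. Under $R$ the value is a martingale, so $\mathbb E_R\sum_uv(u)\le1/4$. Sums over $u$ run along the execution.

The weak branch ensures that every costly round makes progress. Injections make stops unlikely.

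**Lemma 5.** *Under $R$, the expected number of rounds of rank at most $s$ is at most $N_s$, for $-1\le s\le T$. For $1\le s\le T+1$, rounds of rank $s$ contain in expectation at most $2n_sN_{s-2}$ flags and at most $2\beta^2$ stops.*

*Proof.* Comparing two independent copies of a variable $X$ shows that, for every $\mu$,
$$\operatorname{Var}X\ge\beta^2\Pr[|X-\mu|>\beta]\cdot\min\{\Pr[X\le\mu],\Pr[X\ge\mu]\}.\tag{1}$$

We prove the first claim by induction on $s$. It is trivial for $s=-1$.

At rank $s\le T$ we have $\Pr[E_{s+1}]>\delta_{s+1}$. Given any first draw, the weak branch has probability at least $\lambda_s/2$. So $v(u)$ is at least $\lambda_s/2$ times the variance under flood $s+1$, and (1) gives
$$\lambda_s\delta_{s+1}/2\le\Pr[\text{next rank}\le s-1]+2v(u)/\beta^2.$$
Summing along the execution bounds the expected number of rounds of rank $s$ by $3N_{s-1}\delta_{s+1}^{-3}$. Adding the lower ranks gives at most $N_s$.

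Now let $s\ge1$. Given any first draw, the regular branch has probability at least $1/2$. Hence the next value is at least $\mu_s$ with probability at least $1/4$, and likewise at most $\mu_s$. By (1),
$$\Pr[\text{injection}]\le\Pr[\text{next rank}\le s-2]+4v(u)/\beta^2.$$
The expected number of injections at rank $s$ is therefore at most $2N_{s-2}$. Flags are $n_s$ times as likely as injections.

An injection has probability $n_s^3\Pr[E']\ge n_s\Pr[E_s]$, while a stop has probability at most $\Pr[E_s]$. So the expected number of stops is at most $2N_{s-2}/n_s\le2\beta^2$. ∎

**The target law.** The properties above are preserved when $X$ is replaced by $1-X$. So assume that the initial value is at least $1/2$. We will force outcome 1.

Put $Y=\kappa+X$. Let $Q_u$ be $R_u$ reweighted by the next value of $Y$ divided by $Y(u)$, and let $Q$ be the resulting law of executions. The weights telescope, which gives the first two of the following properties. The third holds because $\kappa\le Y\le2$.

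- $Q\le2R$. Thus Lemma 5 and the bound on $\sum v(u)$ hold under $Q$ with an extra factor 2.
- Outcome 0 has $Q$-probability at most $2\kappa$.
- $Q_u\le KR_u$, also after conditioning both laws on any event.

### 5.4 Labels

We follow $B$ candidate attacks at once along the law $Q$. Each committee member $i$ has a *label* $\Lambda(i)\subseteq[B]$, which lists the attacks that control it. Other stations have empty labels. Initially all members have label $[B]$. At the start of each round we maintain
$$|\Lambda(i)|\ge T+1-t\quad\text{for }i\in C_t(u).\tag{2}$$

**Growth.** First, each member whose label has fewer than $T$ elements independently adds a uniformly random new element.

**Splitting.** Let $s$ be the rank of $u$. Take a flood $s'\in\{s,s+1\}$ and a level $t$ with $\max\{s',1\}\le t\le T$. Group the tapes of $C_{t+1}(u)$ by label into variables $\xi_L$. Add the seed to $\xi_{[B]}$, creating that group if necessary. There are at most $2^B$ groups.

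By Lemmas 4 and 2(b), under flood $s'$ the set $C_t(uy)\setminus C_{t+1}(u)$ splits into parts $F^{t,L}$ with
$$\operatorname{guess}(F^{t,L}\mid\text{all variables except }\xi_L)\le\alpha_t^{2^{-B}}=N_t^{-2}.\tag{3}$$

**Inheritance.** Suppose the round applies flood $s'$ and does not stop. For $1\le t\le T$, each $i\in C_t(uy)$ is offered:

1. its present label, if $t\ge s'$ and $i\in C_{t+1}(u)$;
2. the label $L$, if $t\ge s'$ and $i\in F^{t,L}$;
3. the label $[B]$, if $t<s'$.

Each station takes a largest offer, or the empty label if it has no offer. The growth step ensures that (2) holds again.

The regular branch continues only to ranks at least $s-1$, where all committees below level $s$ are empty. So offers of kind 3 occur only in injections, at levels below $s$, and in the weak branch, at levels at most $s$.

Now fix $b\in[B]$, and let $A=\{i:b\in\Lambda(i)\}$ after growth. An offer of kind 2 or 3 that contains $b$ is a *request*. Let $F(\zeta)$ be the set of stations requested in the record $\zeta$.

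The *view* $V$ consists of the flag bit together with $z_{-A}$ if no flag is raised, and with $z_{-(A\cup J)}$ otherwise. It is the same for the first draw and for the final tapes. Let $\Xi(V)$ be the quantity of Lemma 3 for the distribution $Q_u(\cdot\mid V)$.

**Lemma 6.** *(a) For every $b$, the expectation $\mathbb E_Q\sum_u\Xi(V)$ is negligible.*

*(b) For some $b$,*
$$\mathbb E_Q\sum_{u\text{ of rank }0}\mathrm{KL}\big(Q_u(V)\,\|\,R_u(V)\big)\le2\kappa^2.$$

*Proof.* (a) Draw two records independently given $V$, at rank $s$. Suppose they request a common station. Let $t$ be the highest level at which either record requests a common station. There are then at most $h_t$ common stations.

*Case 1: in one of the records, a common station has a request of kind 2 at level $t$.* Then $t\ge\max\{s,1\}$.

Under $R_u$, on the event that a given flood is applied, the law of the final tapes and seed is at most $2n_t^3$ times their product law. If $b\in L$, the view is determined by the flag bit and the variables other than $\xi_L$. Apply (3) to both floods and all labels, and pass to $Q_u$. The set of requests of kind 2 at level $t$ then has guessing probability at most $K2^{B+3}n_t^3N_t^{-2}$ given $V$.

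The other record requests at most $h_t$ stations at levels up to $t$. The expected number of rounds of rank at most $t$ is at most $2N_t$. So level $t$ contributes in total at most
$$2N_t\cdot\beta^{-h_t}\cdot2h_t\cdot K2^{B+3}n_t^3N_t^{-2}\le32K\beta.$$
Here we used $N_t\ge n_{t+1}^7$ and $\beta^{-h_t},h_t,2^B,n_t\le n_{t+1}$.

*Case 2: otherwise.* Then $t\le s$. A request of kind 2 has level at least $s$, so one for a common station would put us in Case 1. Hence all requests for common stations are of kind 3, and each record is an injection or a weak branch. The overlap is at most $h_s$, and at most $h_{s-1}$ if either record is an injection.

Let $q$ and $q'$ be the probabilities of an injection and of the weak branch under $Q_u(\cdot\mid V)$. Then $q'\le K\lambda_s$. Also $q=0$ without a flag, and $q\le K/n_s$ with one. This case contributes at most $2\beta^{-h_{s-1}}q^2+2\beta^{-h_s}q'^2$. By Lemma 5, its total over rounds of rank $s$ is at most
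$$8K^2\beta^{-h_{s-1}}N_{s-2}/n_s+4K^2\beta^{-h_s}N_s\lambda_s^2\le24K^2\beta^2.$$
The first term is absent for $s=0$, and the second for $s=T+1$. Summing over levels and ranks proves (a).

(b) At rank 0 the view is $z_{-A}$. Let $\varphi(z)$ be the expected next value under $R_u$ given the tapes. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\le\kappa^{-2}\operatorname{Var}\mathbb E[\varphi\mid z_{-A}]=\kappa^{-2}\sum_{U\ne\emptyset,\ U\cap A=\emptyset}\|\varphi_U\|_2^2,$$
where $\varphi=\sum_U\varphi_U$ is the orthogonal (Efron–Stein) decomposition.

The sets $U$ disjoint from $C_1(u)$ have total weight $\operatorname{Var}\mathbb E[\varphi\mid z_{-C_1(u)}]$. By Lemma 4 this is at most $2\alpha_0+2\lambda_0^2$.

By (2), a set $U$ meeting $C_1(u)$ avoids $A$ for at most a fraction $(B-T)/B=\kappa^4$ of the choices of $b$.

The law of histories and labels does not depend on $b$. So the average over $b$ of the expression in (b) is at most
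$$2\kappa^{-2}\big(N_0(2\alpha_0+2\lambda_0^2)+\kappa^4/4\big)\le2\kappa^2.\qquad∎$$

### 5.5 Description of the adversary

Fix $b$ as in Lemma 6(b). The adversary simulates the labelled execution under $Q$, and keeps every station whose label contains $b$ corrupted. We ignore its budget until Section 5.6.

Before the execution, it corrupts the initial committees and the following independent random *reserves*. A set of density $\gamma$ contains each station independently with probability $\gamma$.

- For each $s\le T$, there are $N_s/\beta$ sets of density $\gamma_s$. A fresh one supplies the marks whenever flood $s$ needs them.
- There is a hidden set $S$ of density $\sigma=\kappa\varepsilon$.
- There are reserves for the lotteries described next.

**Lotteries.** A *lottery* has a fixed partition of $[p]$ into cells and a winning probability $\nu$. It has $c$ reserves, one for each residue modulo $c$. Each reserve contains each cell independently with probability $\nu$.

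A cell is played at most once per round in each lottery. At its first play in a round of a given residue, it is *won* if it lies in that residue's reserve. Whether it is won or not, its corruption is ordered at the end of the round. At later plays with the same residue the order has taken effect, and a fresh coin of bias $\nu$ decides.

Thus every play is won independently with probability $\nu$, and a won cell is already corrupted. We use:

- a *label lottery* on single stations, with $\nu=1/(B-T)$;
- a *request lottery* on single stations, with $\nu=\beta$;
- for each $s\ge1$, a *block lottery* on the $n_s^2$ blocks, with $\nu=\beta$.

The *real tape* of a station consists of its honest message and its marks from the reserves. The adversary draws the signs, and also draws honest messages for corrupted stations. A round of rank $s$ has three steps.

**Step 1: labels.** A growing label that lacks $b$ must acquire it with probability $1/(B-|\Lambda(i)|)\le1/(B-T)$. Play $i$ in the label lottery, and after a win add $b$ with the appropriate conditional probability. All other growth is decided by private coins.

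**Step 2: the view.** If $s=0$, read $V$ from the real tapes. If $s\ge1$, produce a first draw with its exact $Q_u$-law, one station at a time, as follows.

Let $q_i$ be the density of the required law of $z_i$, given $z_1,\dots,z_{i-1}$, with respect to its real law. Given any first draw, the $R_u$-expected next value is within $2\beta$ of $\mu_s$. Since $q_i$ is a ratio of consecutive conditional expectations of $Y$, we have $q_i\ge1-4\beta/\kappa$.

Let $\Pi_i$ be the product of the values taken by $q_i$ in earlier rounds. We maintain that, given the simulated variables, the events $i\notin S$ are independent with probabilities $\pi_i=(1-\sigma)/\Pi_i$.

If $i\notin S$, use its real tape. If $i\in S$, draw its tape with density $(q_i-\pi_i)/(1-\pi_i)$. The mixture has density $q_i$, and Bayes' rule preserves the invariant. This is possible as long as $\Pi_i$ is certain to stay above $1-\sigma$.

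When $\Pi_i$ first falls below $1-\sigma/2$, order the corruption of $i$. The order takes effect in time, because
$$(1-\sigma/2)(1-4\beta/\kappa)^c>1-\sigma.$$
From then on, draw the tape of $i$ directly with density $q_i$, and drop $i$ from the invariant.

Finally, the flag must be raised with probability $Q_u(\text{flag}\mid z)\le K/n_s\le\beta$. Play $J$ in the block lottery with probability $Q_u(\text{flag}\mid z)/\beta$, and raise the flag on a win.

**Step 3: the record.** Apply Lemma 3 to $Q_u(\cdot\mid V)$ with $Z$ samples, answering its queries by the request lottery. If $s=T+1$ and there is no flag, no requests are possible, so simply sample a record. Then make the stations send the message vector $y$ of that record.

The adversary *gives up* if the selection fails, the record is a stop, or the reserves of marks run out.

The vector $y$ can indeed be sent. An uncorrupted station lies outside $A$ and $S$, and outside $J$ if there is a flag. Its final tape is therefore its real tape. That tape is unmarked, so the flood leaves its honest message unchanged. All requested stations were won, so the condition on labels containing $b$ is maintained.

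### 5.6 Analysis of the adversary

*Proof of Theorem 3.* The *simulation* is the sequence of labels, first draws at positive ranks, lottery plays and results, views and records. Define the *ideal* simulation in the same way, except that views at rank 0 are drawn from $Q_u$.

In the ideal simulation, labels grow with the prescribed law and views have law $Q_u$. By Lemma 3, each record is selected with at most its conditional probability. Until the adversary gives up, the law of histories and labels is therefore dominated by the labelled law $Q$. All our bounds on expectations of nonnegative sums apply.

**Giving up.** Lemma 3 is used at most $2N_T+4n_{T+1}N_{T-1}\le3N_T$ times in expectation. By Lemma 6(a) and the choice of $Z$, the probability that it ever fails is negligible. Stops are negligible by Lemma 5.

Marks for flood $s$ are needed at most $2N_s$ times in expectation, so they run out with probability at most $2\beta$. In total, the adversary gives up with probability at most $\kappa$.

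**Orders from lotteries.** The label and request lotteries order at most $2N_Th_{T+1}+3N_TZh_T\le\beta p$ corruptions in expectation.

Block lottery $s$ is played at most $4n_sN_{s-2}/\beta$ times in expectation. Each block has at most $2p/n_s^2$ stations, so this costs at most $8\beta p$.

**Orders from Step 2.** Stop the martingale $1/\Pi_i$ when the corruption of $i$ is ordered. Before that time it is at most 2, and at that time it exceeds $1+\sigma/2$. By Chebyshev's inequality, the order has probability at most $16\sigma^{-2}\,\mathbb E\sum_u(1/q_i-1)^2$.

The number $|1/q_i-1|$ is at most $1/\kappa$ times the change in the conditional expectation of $Y$ when $z_i$ is revealed. Hence
$$\sum_i\mathbb E_{Q_u}(1/q_i-1)^2\le K\kappa^{-2}v(u).$$
The expected number of these orders is at most $16\sigma^{-2}\kappa^{-3}\le\beta p$.

By Markov's inequality, all orders together exceed $\varepsilon p/2$ stations with probability at most $\kappa$. Outcome 0 has probability at most $2\kappa$. So, with probability at least $1-4\kappa$, the ideal simulation reaches outcome 1 after ordering at most $\varepsilon p/2$ corruptions.

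**The real simulation.** Its transition laws differ from the ideal ones only in the views at rank 0, which have law $R_u$. By the chain rule and Lemma 6(b), the KL divergence of the ideal simulation from the real one is at most $2\kappa^2$. By Pinsker's inequality, their total variation distance is at most $\kappa$.

**The reserves.** The set $S$ has expected size $\kappa\varepsilon p$. The label lottery's reserves have expected total size $cp/(B-T)\le\kappa\varepsilon p$. The other reserves and the initial committees cover a negligible fraction of the stations in expectation. So the initial corruptions exceed $\varepsilon p/2$ with probability at most $6\kappa$.

Finally, let the adversary abandon the attack just before it would exceed $\varepsilon p$ corruptions. It is then $c$-RD and $\varepsilon p$-Bounded, and it obtains outcome 1 with probability at least $1-11\kappa>1-\eta$. ∎

## 6 How the bounds extend to partial orders

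We now prove the two inequalities of Theorem 1.

### 6.1 The attack with $k$ chains

As in [13], arrange the stations in $k$ disjoint chains, each of length at most $2p/k$, and corrupt only whole chains. Treating each chain as one station gives an algorithm for $k$ stations.

Put $\varepsilon=a_2c/(\eta^5\log^*k)$. If $\varepsilon\le1$, Theorem 3 defeats this algorithm by corrupting at most $\varepsilon k$ chains, that is, at most $2\varepsilon p$ stations. Together with the trivial bound $\rho_\eta\le p$, this proves the right-hand inequality.

### 6.2 ROLIB against an arbitrary order

Fix $\eta'\in(\eta,1/2)$ and take $a_1$ from Theorem 2 for $\eta'$. For a large constant $C$, put
$$P=Ck^4,\qquad\varepsilon_0=a_1\min\{1,c/\log^*P\}.$$
Let the adversary be $(\varepsilon_0p/2)$-Bounded.

Start with a *panel* consisting of all stations. While the panel has $m>P$ members, each member announces a random bit. Keep the smaller side, padded to $\lfloor m/2\rfloor$ members. Then run ROLIB within the final panel.

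For the analysis, let corrupted members draw bits too. By Dilworth's theorem the order is covered by $k$ chains. So its downward closed sets have at most $(m+1)^k$ different intersections with the current panel.

Consider one such set, with $g$ panel members outside it. By Hoeffding's inequality, each bit value is drawn by at least $g/2-m^{2/3}$ of them, except with probability $2e^{-2m^{1/3}}$. For large $C$, a union bound over all sets and rounds has total failure probability at most $\eta'-\eta$.

Suppose that no failure occurs, and let $D$ be the final corrupted set in any continuation. It is downward closed, and stations outside it announced their true bits. Each halving raises the fraction of $D$ in the panel by at most $3m^{-1/3}$. The total rise is at most $15P^{-1/3}$, which is at most $\varepsilon_0/2$ for large $C$.

Hence at most an $\varepsilon_0$ fraction of the final panel is ever corrupted. Treat pending orders as corruptions made before ROLIB starts. By Theorem 2, the whole algorithm is $\eta$-fair. Since $\log^*P=O(\log^*k)$, the left-hand inequality of Theorem 1 follows. ∎

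## 7 Transition to one-round delay

A 1-RD adversary can corrupt a successor before it speaks. The attack then needs only one level.

**Theorem 4.** *There is an absolute constant $a_3>0$ such that, for fixed $0<\eta<1/2$ and $16\le k\le p$,*
$$\rho_\eta(p,k,1)=O\big(p/(\log\log k)^{a_3}\big).$$

*Proof.* By Section 6.1 it suffices to treat $k=p$. Use the construction of Section 5 with $T=B=0$ and $\beta=\lceil1/(\kappa\varepsilon)\rceil^{-10}$. There are now no requests.

Omit the labels and both single-station lotteries. On reaching a history $u$, order the corruption of $C_1(u)$ and put $A=C_1(u)$. The order takes effect in the coming round. This adds at most $2N_0h_1$ corruptions in expectation.

Lemma 5 and Step 2 are unchanged. The sum in Lemma 6(b) becomes at most $2\kappa^{-2}N_0(2\alpha_0+2\lambda_0^2)\le2\kappa^2$. The remaining terms called negligible in Section 5.6 are $O(\beta)$, so that analysis applies.

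Now $N_0\le\exp(\beta^{-O(1)})$, and the bound on $|H_0|$ in Lemma 4 gives $h_1\le\exp\exp(\beta^{-O(1)})$. The attack therefore succeeds once $\log\log p\ge(\kappa\varepsilon)^{-O(1)}$. ∎

## 8 Conclusions

For full-information coin flipping, the first two rounds of delay each change the order of resilience. It rises from about $\sqrt p$ to at least $\Omega(p/\log^2p)$, and then to $\Theta(p/\log^*p)$. Further delay improves it proportionally until it becomes linear. For $c\ge2$, an order of thickness $k$ replaces $\log^*p$ by $\log^*k$.

**Open problems.** Our bounds for $c=1$ do not match. We have not optimised the dependence on $\eta$, and we do not know whether the attack can be made efficient. ROLIB names a successor in a single message, so the resilience with one-bit messages also remains open.
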